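# Reinforcement Learning from Realizability Alone: A Characterization of the Learnable Advantage Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning when the only prior knowledge is a function class that approximates the advantage function of every policy. Polynomial sample complexity is known to be attainable for linear action values and unattainable for some small nonlinear classes. We determine where the boundary lies. The *needle dimension* of a class counts the states at which the class can make actions matter one state at a time. For polynomially many actions, we prove that a symmetric, star-shaped class of polynomial metric entropy admits a learner with polynomial sample complexity and inverse-polynomial tolerance to approximation error if and only if its needle dimension is polynomial. The upper bound is attained by a new algorithm, **s**upport-weighted **i**nstrumental **f**alsification **t**ests (SIFT). It needs no Bellman completeness, no coverage or rank condition, and no model of the state values, and the only reward it observes is the total return. The lower bound holds even with a simulator and known transitions. We apply the characterization to generalized linear classes, classes of bounded eluder dimension, Lipschitz classes and single neurons.

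## 1 Introduction

Policy iteration and actor-critic methods fit a function to the current policy and then use the fit to choose better actions. Their analyses commonly assume that one function class can represent the result of this step for every policy. Only differences between actions affect the update, so it is enough to represent advantage functions. This is the premise of compatible function approximation (Sutton et al., 2000; Agarwal et al., 2021).

Whether such a representation suffices for sample-efficient reinforcement learning (RL) is a basic question (Du et al., 2020). The answer depends on the class. If all action-value functions are linear in known features, polynomially many episodes suffice (Weisz et al., 2023). If one rewarding leaf is hidden in a binary tree, all action-value functions lie in a class of small entropy, yet exponentially many episodes are needed (Krishnamurthy et al., 2016). Guarantees for general classes avoid the second example by placing further assumptions on the environment, such as Bellman completeness or low Bellman rank. This leaves the following question open.

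> *For which function classes is realizability for all policies enough by itself?*

In this work we answer the question for advantage classes. Call a list of states a set of *needles* if, for each of them, some function in the class separates the actions at that state and is nearly indifferent between actions at all the others. Any large set of needles can be wired into a hard tree. We prove that for classes of polynomial entropy this is the only obstruction.

The positive direction meets three difficulties. State values are arbitrary, so Bellman backups cannot be fitted. The class is closed under backups only from states where actions matter, and these states are unknown. Finally, running the policy of a wrong hypothesis may refute that hypothesis and no other.

SIFT uses randomized actions as instruments to remove the state values. It lets the surviving hypotheses vote on where actions matter. It also turns a lack of progress into evidence. If many hypotheses fail only under their own policies, then those policies reach many disjoint regions. Realizability forbids actions from mattering in so many regions, so any hypothesis that says they do can be discarded.

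### Main Contributions

First, we prove that every class with polynomial entropy and polynomial needle dimension supports sample-efficient online RL, with no assumption on the MDP beyond approximate realizability (Theorem 5.1). We know of no published guarantee of this kind for general nonlinear classes. Second, we prove a converse for every symmetric, star-shaped class (Theorem 5.2), which gives the characterization (Theorem 5.3). In particular, a simulator, known transitions and stepwise rewards do not enlarge the family of learnable classes. Third, we bound the needle dimension of several standard classes and show that bounded eluder dimension is sufficient but not necessary (§6).

Our results are statistical. SIFT enumerates a net of the class, and its polynomial has large degree. For linear action values, the bound of Weisz et al. (2023) is better.

### 1.1 Related Work

**All-policy realizability.** For linear action values, polynomial bounds are known with a generative model (Lattimore et al., 2020), with local simulator access (Yin et al., 2022), and online (Weisz et al., 2023; Mhammedi, 2025). The closest work is Weisz et al. (2023). They introduced the range of a state, the use of a default behavior at states of small range, and the observation that functions dominated by the range have realizable backups. We use all three, and Lemma 4.2 is a form of the last. Their algorithm makes progress through the geometry of a known feature space, which general classes lack.

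**General function approximation.** Existing sufficient conditions constrain the class and the MDP jointly. They include low Bellman rank (Jiang et al., 2017), eluder-type dimensions with closedness under backups (Wang et al., 2020; Jin et al., 2021), and coverability with completeness or resets (Xie et al., 2023; Mhammedi et al., 2024). The upper bounds of Foster, Kakade, Qian and Rakhlin (2021) involve the cost of estimating a model, which realizability does not control. Our condition concerns the class alone.

**Instrumental moment conditions.** Removing unknown baselines with centered actions goes back to g-estimation (Murphy, 2003; Robins, 2004) and is also used in bandits (Greenewald et al., 2017). Minimax moment losses are studied by Dikkala et al. (2020). Yu, Yang and Fan (2022) treat a decision maker's actions as instruments and use sublevel sets of such losses as confidence sets in RL. Two of our four tests have this form.

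### 1.2 Notation

We write $[n]=\{1,\dots,n\}$. The domain $\mathcal X$ is finite, and its size does not enter our bounds directly. The action set $\mathcal A$ has $A\ge2$ elements. For $f:\mathcal X\times\mathcal A\to\mathbb R$, put
$$\operatorname{rng}f(s)=\max_a f(s,a)-\min_a f(s,a),\qquad \|f\|=\max_s\operatorname{rng}f(s).$$
We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and denote the uniform policy by $\mu$. The centered version of $f$ is $\bar f(s,a)=f(s,a)-f(s,\mu)$. A centered function satisfies $|f(s,a)|\le\operatorname{rng}f(s)$.

### 1.3 Roadmap

§2 gives background and §3 states the problem. §4 develops the algorithm, §5 states the theorems, and §6 applies them. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Episodic Markov Decision Processes

An MDP of horizon $H$ has state sets $\mathcal S_1,\dots,\mathcal S_H\subseteq\mathcal X$ and a fixed initial distribution. Given $(s_h,a_h)$, the reward $r_h$ and the next state are drawn from a kernel that depends on $h$. The return $Y=\sum_h r_h$ lies in $[0,1]$ almost surely.

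Policies are Markov and may be randomized. We use $V_h^\pi$ and $Q_h^\pi$ for their value functions, and we write $J(\pi)=\mathbb E^\pi Y$, $J^*=\max_\pi J(\pi)$ and $\mathbb P_h^\pi(E)=\mathbb P^\pi(s_h\in E)$. A policy is $\epsilon$-optimal if $J(\pi)\ge J^*-\epsilon$.

The policy $\pi|h$ follows $\pi$ at steps $1,\dots,h-1$ and is uniform from step $h$ onward. Thus $\pi|1=\mu$ and $\pi|(H+1)=\pi$. For $t>h$ and a state function $b$, let $\mathsf D_{h,t}b$ be the centered version of
$$(s,a)\mapsto\mathbb E^\mu[b(s_t)\mid s_h=s,\ a_h=a].$$

### 2.2 Metric Entropy and Needle Dimension

Throughout, $\mathcal F$ is a class of centered functions with $\|f\|\le1$. Its entropy $L(\xi)$ is the logarithm of the size of a smallest $\xi$-net of $\mathcal F$ in $\|\cdot\|$, with the net contained in $\mathcal F$. The class is *symmetric and star-shaped* if $cf\in\mathcal F$ whenever $f\in\mathcal F$ and $|c|\le1$.

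**Definition 2.1 (Needle dimension).** For $0\le\gamma<\tau$, let $\operatorname{ndl}(\mathcal F;\tau,\gamma)$ be the largest $k$ for which there are $x_1,\dots,x_k\in\mathcal X$ and $f_1,\dots,f_k\in\mathcal F$ with
$$\operatorname{rng}f_i(x_i)\ge\tau\quad\text{for all }i,\qquad \operatorname{rng}f_i(x_j)\le\gamma\quad\text{for all }j\ne i.$$

This is a scale-sensitive star number (Hanneke and Yang, 2015) whose center is fixed at the zero function. Fixing the center can reduce the dimension exponentially, as §6.2 shows.

## 3 Problem Setting

### 3.1 Model Formulation

**Definition 3.1 (Realizability).** An MDP is $\zeta$-*realizable* by $\mathcal F$ if for every policy $\pi$ and step $h$ there is $f\in\mathcal F$ with
$$\operatorname{rng}(f-Q_h^\pi)(s)\le\zeta\qquad\text{for all }s\in\mathcal S_h.$$

The range ignores functions of the state, so this is a condition on the advantages $Q_h^\pi-V_h^\pi$ alone. A class that realizes all action-value functions gives such an $\mathcal F$ after centering.

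**Example 3.2.** Suppose the transition kernel is $P_0(\cdot|s)+\langle\phi(s,a),\psi(\cdot)\rangle$ and the mean reward is $r_0(s)+\langle\phi(s,a),\theta\rangle$, with $P_0$ and $r_0$ arbitrary. Then every $\bar Q_h^\pi$ is linear in the centered features, although the state values can be arbitrarily complex.

### 3.2 Data Collection

An *online learner* knows $\mathcal F$ and $H$. It runs complete episodes and observes the states, its actions and the return $Y$.

For the lower bound we also consider a *simulator learner*. It knows the initial distribution and the transitions, and it may sample the reward and next state at any step and state-action pair.

### 3.3 Learning Objective

Consider a family $(\mathcal F_d)_{d\ge1}$, where each class has its own domain and action set. The family is *regular* if each class is symmetric and star-shaped, the number of actions is at most polynomial in $d$, and $L(\xi)$ is at most polynomial in $d/\xi$ for $\xi\in(0,1]$.

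**Definition 3.3 (Efficient learnability).** The family is *efficiently learnable* if there are a constant $c\ge1$ and a learner with the following property. For all $d$, $H$ and $\epsilon\in(0,1]$, put $B=(2dH/\epsilon)^c$. In every MDP of horizon $H$ that is $1/B$-realizable by $\mathcal F_d$, the learner uses at most $B$ episodes or simulator calls, and it returns an $\epsilon$-optimal policy with probability at least $3/4$.

## 4 The SIFT Algorithm

Fix scales $0<\gamma<\tau$. For $f\in\mathcal F$, define its active set and its support by
$$\operatorname{act}(f)=\{s:\operatorname{rng}f(s)\ge\tau\},\qquad \operatorname{supp}(f)=\{s:\operatorname{rng}f(s)>\gamma\}.$$
The decision rule $\pi^f$ plays a fixed maximizer of $f(s,\cdot)$ on $\operatorname{act}(f)$ and is uniform elsewhere. Put
$$b^f(s)=f(s,\pi^f)\in[0,1],\qquad w^f(s,a)=\pi^f(a|s)-1/A.$$
Both functions vanish outside $\operatorname{act}(f)$.

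A *hypothesis* is a tuple $\mathbf f=(f_1,\dots,f_H)$. Its policy $\pi^{\mathbf f}$ uses $\pi^{f_h}$ at step $h$. Its *corrected return* and its *claimed value* are
$$Z^{\mathbf f}=Y+\sum_{t=1}^H b^{f_t}(s_t),\qquad v(\mathbf f)=\mathbb E^\mu Z^{\mathbf f}.$$

### 4.1 Why Is the Problem Difficult?

A correct hypothesis claims the value of its own policy, and any single claim can be checked by running that policy. However, there are exponentially many hypotheses. Each polynomial batch of episodes must therefore refute a noticeable fraction of them.

The usual elimination arguments get this from closedness of the class together with a rank, eluder or coverage bound. None of these is available. States where actions do not matter may have arbitrary dynamics, and a wrong hypothesis can fail there in a way that only its own policy exposes.

### 4.2 Ideas behind the Algorithm

#### 4.2.1 Removing State Values: Actions as Instruments

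**Lemma 4.1.** Let $X=Y+\sum_t b_t(s_t)$ for arbitrary state functions $b_t$. Fix $h$ and put $u=\bar Q_h^\mu+\sum_{t>h}\mathsf D_{h,t}b_t$. For every policy $\pi$ and every centered $w$,
$$\mathbb E^{\pi|h}\big[w(s_h,a_h)\,\big(X-u(s_h,a_h)\big)\big]=0.$$

Given a class $\mathcal W$ of centered test functions, we measure the failure of this condition by
$$\mathcal L_{\pi,h}(X,u)=\max_{w\in\mathcal W}\Big|\mathbb E^{\pi|h}\big[w(s_h,a_h)\,\big(X-u(s_h,a_h)\big)\big]\Big|.$$
This loss is convex in the pair $(X,u)$.

#### 4.2.2 Recovering Closedness: Voting on Supports

Backups from states where actions matter are differences of realizable functions.

**Lemma 4.2.** If $|b|\le\operatorname{rng}Q_t^\pi$ on $\mathcal S_t$ for some policy $\pi$, then there are policies $\nu^+,\nu^-$ with $\mathsf D_{h,t}b=\bar Q_h^{\nu^+}-\bar Q_h^{\nu^-}$ for all $h<t$.

Each hypothesis therefore predicts that backups from its support can be fitted. A small needle dimension makes the supports overlap, so the backups of one hypothesis can be divided among many others.

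**Lemma 4.3.** Let $q$ be a finitely supported distribution on $\mathcal F$, and put $\omega(s)=q\{g:s\in\operatorname{supp}(g)\}$. For $\alpha\in(0,1/2]$,
$$q\{f:\ \omega(s)<\alpha\text{ for some }s\in\operatorname{act}(f)\}\le4\alpha\operatorname{ndl}(\mathcal F;\tau,\gamma).$$

#### 4.2.3 Using a Lack of Progress: Crowding

Realizability limits how many disjoint regions can both matter and be reached.

**Lemma 4.4.** Suppose the MDP is $\zeta$-realizable by $\mathcal F$. Let $E_1,\dots,E_\ell$ be disjoint subsets of $\{s\in\mathcal S_h:\operatorname{rng}Q_h^\pi(s)\ge\gamma/2\}$ for some policy $\pi$. For all policies $\pi_1,\dots,\pi_\ell$ and all $\xi>0$,
$$\frac1\ell\sum_{i=1}^\ell\mathbb P_h^{\pi_i}(E_i)\le\frac1\ell+\frac{4H}{\gamma}\Big(\xi+\zeta+\sqrt{2L(\xi)/\ell}\Big).$$

### 4.3 The Complete Algorithm

The inputs are $\epsilon,\delta\in(0,1]$, a scale $0<\gamma<\tau:=\epsilon/(4H)$, and a number $D\ge\max\{1,\operatorname{ndl}(\mathcal F;\tau,\gamma)\}$. Define, in order,
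$$\alpha=\frac1{32HD},\qquad \Lambda=\frac{5H}{\alpha\gamma},\qquad \kappa=\frac{\alpha\tau}{64\Lambda},\qquad \xi=\frac{\gamma\kappa}{16H},$$
$$\ell=\Big\lceil\frac{2(L(\xi)+1)}{\xi^2}\Big\rceil,\qquad m=4H\ell,\qquad \eta=\frac{\tau^3}{4000A\Lambda^2\ell},\qquad \zeta_0=\frac{\eta}{2\Lambda}.\tag{4.1}$$
With $C$ a sufficiently large absolute constant, put
$$T=\Big\lceil128\Big(\frac{HL(\zeta_0)+1}{\zeta_0}+\log\frac2\delta\Big)\Big\rceil,\qquad n=\Big\lceil\frac{C}{\zeta_0^{2}}\Big(m+HL(\zeta_0)+\log\frac T\delta\Big)\Big\rceil.$$
Let $\mathcal G\subseteq\mathcal F$ be a smallest $\zeta_0$-net. The test class and the fitting class are
$$\mathcal W=\mathcal G\cup\{w^g:g\in\mathcal G\},\qquad \mathcal U=\Big\{\sum_{g\in\mathcal G}c_g\,g:\ \sum_g|c_g|\le\Lambda\Big\}.$$
Hats denote empirical versions.

Start with $\mathcal V=\mathcal G^H$. Repeat the following round $T$ times, stopping early if $\mathcal V$ becomes empty.

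**Step 1 (Draw).** Draw $\mathbf f^1,\dots,\mathbf f^m$ independently and uniformly from $\mathcal V$. Put $\pi_i=\pi^{\mathbf f^i}$.

**Step 2 (Vote).** Let $\omega_t(s)$ be the fraction of $\mathbf g\in\mathcal V$ with $s\in\operatorname{supp}(g_t)$. For $i\in[m]$ and $\mathbf g\in\mathcal V$, define
$$X^{i,\mathbf g}=Y+\sum_{t=1}^H b^{f^i_t}(s_t)\,\frac{\mathbf 1\{s_t\in\operatorname{supp}(g_t)\}}{\max\{\alpha,\omega_t(s_t)\}}.$$

**Step 3 (Fit).** Run $n$ episodes of $\pi_j|h$ for each $j\in[m]$ and $h\in[H+1]$. For all $i$, $\mathbf g$ and $h\le H$, compute
$$u_h^{i,\mathbf g}\in\operatorname*{argmin}_{u\in\mathcal U}\ \max_{j\in[m]}\widehat{\mathcal L}_{\pi_j,h}(X^{i,\mathbf g},u),\qquad e_h^i=\frac1{|\mathcal V|}\sum_{\mathbf g\in\mathcal V}u_h^{i,\mathbf g}-f_h^i.$$
Define the error regions and, for $i\in I\subseteq[m]$, their private parts:
$$R_h^i=\{s\in\operatorname{act}(f_h^i):|e_h^i(s,\pi^{f_h^i})|\ge\tau/4\},\qquad R_h^{i,I}=R_h^i\setminus\bigcup_{j\in I\setminus\{i\}}R_h^j.$$

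**Step 4 (Measure).** Run $n$ fresh episodes of each $\pi_i$. For every $h$, every $I$ of size $\ell$ and every $\mathbf g\in\mathcal V$, use them to estimate
$$K_{h,I}(\mathbf g)=\frac1\ell\sum_{i\in I}\mathbb P_h^{\pi_i}\big(R_h^{i,I}\cap\operatorname{supp}(g_h)\big).$$

**Step 5 (Delete).** Remove $\mathbf g$ from $\mathcal V$ if any of the following holds.

- *Value test:* $\hat v(\mathbf g)\le\max_j\hat J(\pi_j)+\epsilon/2$.
- *Moment test:* $\widehat{\mathcal L}_{\pi_j,h}(Z^{\mathbf g},g_h)>2\eta$ for some $j,h$.
- *Closedness test:* $\widehat{\mathcal L}_{\pi_j,h}(X^{i,\mathbf g},u_h^{i,\mathbf g})>2\eta$ for some $i,j,h$.
- *Crowding test:* $\hat K_{h,I}(\mathbf g)>2\kappa$ for some $h,I$.

SIFT outputs the policy $\hat\pi$ with the largest $\hat J$ among the policies $\pi_j$ of all rounds.

## 5 Theoretical Results

### 5.1 Upper Bound

**Theorem 5.1.** If the MDP is $\zeta_0$-realizable by $\mathcal F$, then SIFT returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses
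$$O\Big(\zeta_0^{-5}\big(L(\zeta_0)+\log(2/\delta)\big)^2\Big)$$
episodes. The parameters in (4.1) satisfy
$$\xi=\Theta\Big(\frac{\gamma^2\tau}{H^4D^2}\Big),\qquad \zeta_0=\Theta\Big(\frac{\gamma^7\tau^5}{AH^{14}D^7\,(L(\xi)+1)}\Big).$$

The class need not be symmetric or star-shaped here. The required precision $\zeta_0$ depends on the entropy only at the coarser scale $\xi$, and $\xi$ does not depend on the entropy at all. The bound is therefore polynomial even for nonparametric classes, whose entropy grows like a power of $1/\xi$.

### 5.2 Lower Bound

**Theorem 5.2.** Let $\mathcal F$ be symmetric and star-shaped, with $\operatorname{ndl}(\mathcal F;\tau,\gamma)\ge2^H-1$ for some $0\le\gamma<\tau$. Let $0<\epsilon\le\min\{\tau/3,1/12\}$. Suppose a learner returns an $\epsilon$-optimal policy with probability at least $3/4$ in every $\gamma$-realizable MDP of horizon $H$. Then it needs at least $2^H/(288\epsilon^2)$ episodes or simulator calls.

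Taking the largest admissible $H$ gives the bound $\operatorname{ndl}(\mathcal F;\tau,\gamma)/(576\epsilon^2)$. The horizon is then only logarithmic in the needle dimension.

### 5.3 Characterization

**Theorem 5.3.** For a regular family $(\mathcal F_d)$, the following are equivalent.

1. There is $c\ge1$ such that $\operatorname{ndl}\big(\mathcal F_d;\tau,(\tau/2d)^c\big)\le(2d/\tau)^c$ for all $d$ and all $\tau\in(0,1]$.
2. The family is efficiently learnable by an online learner.
3. The family is efficiently learnable by a simulator learner.

**Remark 5.4.** The converse uses the tolerance to approximation error in Definition 3.3. For learners that need to work only under exact realizability, Theorem 5.2 gives the necessary condition with $\gamma=0$. Also, for a class of action-value functions we obtain only the sufficient condition, because its state values may carry additional information.

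## 6 Applications

### 6.1 Linear Classes and Their Distortions

**Proposition 6.1.** Let $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ and $\chi\ge1$. Suppose each $f\in\mathcal F$ has a vector $\theta$ such that, at every state,
$$\chi^{-1}\operatorname{rng}\langle\phi,\theta\rangle\le\operatorname{rng}f\le\operatorname{rng}\langle\phi,\theta\rangle.$$
Then $\operatorname{ndl}(\mathcal F;\tau,\gamma)\le d$ whenever $\gamma<\tau/(\chi d)$.

This covers generalized linear models whose link has slope in $[1/\chi,1]$, even if the link is unknown. It also allows a neural network to rescale the function at each state by a factor in $[1/\chi,1]$, or to permute the actions at each state. Theorem 5.1 is polynomial in all these cases when $A$, $\chi$ and the entropy are polynomial.

### 6.2 Eluder Dimension and Smooth Classes

**Proposition 6.2.**

(a) If $0\in\mathcal F$ and $\mathcal F$ has eluder dimension at most $k\ge1$ at scale $\tau/3$, then $\operatorname{ndl}(\mathcal F;\tau,\tau/(3\sqrt k))\le k$.

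(b) For any class $\Pi$ of deterministic decision rules, the class
$$\mathcal F_\Pi=\big\{c\,(\mathbf 1\{a=\pi(s)\}-1/A):\ \pi\in\Pi,\ |c|\le1\big\}$$
has needle dimension at most one at all scales $\gamma<\tau$.

(c) If $\mathcal X\subseteq[0,1]^p$ and every $f(\cdot,a)$ is $1$-Lipschitz in $\ell_\infty$, then $\operatorname{ndl}(\mathcal F;\tau,\tau/2)\le(1+4/\tau)^p$.

In (b), take two actions and let $\Pi$ be the halfspaces on $\{\pm1\}^d$. Then $\log|\Pi|=O(d^2)$, so the family is regular and efficiently learnable. A halfspace can cut off any single vertex, so the eluder dimension and the ordinary star number are at least $2^d$. Hence neither quantity characterizes learnability.

### 6.3 A Single Neuron

Let $\mathcal X=\{\pm1\}^d$ and $\mathcal A=\{\pm1\}$. Consider the functions
$$f(x,a)=\frac{ca}{2}\,\sigma\Big(\frac{\langle\theta,x\rangle+\theta_0}{2d}\Big),\qquad |c|\le1,\quad\|\theta\|_\infty\le1,\quad|\theta_0|\le d.$$

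**Proposition 6.3.** This family is efficiently learnable for the leaky rectifier $\sigma(z)=\max\{z,z/\chi\}$ with $1\le\chi\le\operatorname{poly}(d)$. For the rectifier $\sigma(z)=\max\{z,0\}$ it is not, even under exact realizability.

The negative half is in line with known lower bounds for rectifiers (Dong et al., 2021).

## 7 Conclusion

For regular families of advantage classes, the needle dimension decides whether realizability alone permits sample-efficient RL. A large set of needles produces a hard tree. Without one, SIFT learns from episode returns in every approximately realizable MDP.

Three questions remain: the optimal polynomial, an oracle-efficient implementation, and a matching characterization for classes of action-value functions.

## Appendix A: Additional Related Work

Scale-sensitive star numbers appear in Foster, Rakhlin, Simchi-Levi and Xu (2021). Li et al. (2022) and Hanneke (2024) compare star numbers with the eluder dimension of Russo and Van Roy (2013), and the latter also studies fixed centers. Our progress argument is a form of halving (Littlestone, 1988). The tree in Theorem 5.2 is the standard one (Krishnamurthy et al., 2016; Du et al., 2020); we add only that any set of needles can be embedded in it.

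Offline RL under realizability is hard in general (Foster et al., 2022; Jia et al., 2024; Liu et al., 2026). It is tractable from trajectories with concentrability when all action values are linear (Tkachuk et al., 2024, 2025). Learning from returns alone is studied under other assumptions by Chen et al. (2025) and Ren and Xie (2026).

## Appendix B: Proofs of the Results in §4

### B.1 Proof of Lemma 4.1

Condition on the history up to and including $s_h$. Under $\pi|h$ all later actions are uniform. By the Markov property,
$$\mathbb E[X\mid\text{history},a_h]=c+u(s_h,a_h),$$
where $c$ depends only on the history. The action $a_h$ is uniform and $w$ is centered, so $w(s_h,a_h)\,c$ has conditional mean zero. ∎

### B.2 Proof of Lemma 4.2

Let $\nu^\pm$ be uniform before step $t$ and agree with $\pi$ after step $t$. At step $t$, let $\nu^\pm$ play a maximizer of $Q_t^\pi(s,\cdot)$ with probability
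$$\frac12\pm\frac{b(s)}{2\operatorname{rng}Q_t^\pi(s)},$$
and a minimizer otherwise, with $0/0=0$. Then $V_t^{\nu^+}-V_t^{\nu^-}=b$. The rewards before step $t$ cancel, so for $h<t$,
$$Q_h^{\nu^+}(s,a)-Q_h^{\nu^-}(s,a)=\mathbb E^\mu[b(s_t)\mid s_h=s,\ a_h=a].$$
Centering gives the claim. ∎

### B.3 Proof of Lemma 4.3

Let $p$ be the probability to be bounded. For each $f$ in the event, fix $x_f\in\operatorname{act}(f)$ with $\omega(x_f)<\alpha$.

Draw $f_1,\dots,f_k$ independently from $q$, where $k=\lceil1/(2\alpha)\rceil$. Call $i$ isolated if $f_i$ is in the event and $x_{f_i}\notin\operatorname{supp}(f_j)$ for all $j\ne i$. The isolated indices satisfy Definition 2.1, so there are at most $\operatorname{ndl}(\mathcal F;\tau,\gamma)$ of them. Their expected number is at least $kp(1-(k-1)\alpha)\ge p/(4\alpha)$. ∎

### B.4 Proof of Lemma 4.4

Let $\sigma_1,\dots,\sigma_\ell$ be independent uniform signs, and put $b_\sigma=\frac\gamma2\sum_i\sigma_i\mathbf 1_{E_i}$. Define
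$$S_\sigma=\sum_i\sigma_i\big(\mathbb E^{\pi_i}b_\sigma(s_h)-\mathbb E^\mu b_\sigma(s_h)\big).$$
Since the sets are disjoint,
$$\mathbb E_\sigma S_\sigma=\frac\gamma2\sum_i\big(\mathbb P_h^{\pi_i}(E_i)-\mathbb P_h^\mu(E_i)\big)\ge\frac\gamma2\Big(\sum_i\mathbb P_h^{\pi_i}(E_i)-1\Big).$$

Disjointness also gives $|b_\sigma|\le\operatorname{rng}Q_h^\pi$, so Lemma 4.2 provides policies $\nu_\sigma^\pm$. Telescoping over $\pi_i|1,\dots,\pi_i|h$ gives
$$\mathbb E^{\pi_i}b_\sigma(s_h)-\mathbb E^\mu b_\sigma(s_h)=\sum_{t<h}\mathbb E^{\pi_i}\big[\mathsf D_{t,h}b_\sigma(s_t,a_t)\big]=\sum_{t<h}\mathbb E^{\pi_i}\big[(\bar Q_t^{\nu_\sigma^+}-\bar Q_t^{\nu_\sigma^-})(s_t,a_t)\big].$$

Fix a smallest $\xi$-net of $\mathcal F$. On $\mathcal S_t$, each $\bar Q_t^{\nu_\sigma^\pm}$ is uniformly within $\xi+\zeta$ of a member $f$ of the net. For each $t$, the vectors $(\mathbb E^{\pi_i}f(s_t,a_t))_{i\le\ell}$ form a subset of $[-1,1]^\ell$ of size at most $e^{L(\xi)}$ that does not depend on $\sigma$. Applying Lemma G.2 to each of the at most $2H$ terms yields
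$$\mathbb E_\sigma S_\sigma\le2H\big(\ell(\xi+\zeta)+\sqrt{2\ell L(\xi)}\big).$$
Combining the two bounds proves the lemma. ∎

## Appendix C: Proof of Theorem 5.1

We use the following consequences of (4.1) without further comment:
$$\zeta_0\le\eta\le\frac1\ell\le\xi\le\frac{\min\{\kappa,\gamma\}}{16},\qquad \eta\le\frac{\tau}{8A}\le\frac{\epsilon}{64},\qquad 1+\frac{4H}{\alpha\gamma}\le\Lambda,\qquad mH^2\le\frac1{\zeta_0}.$$
Members of $\mathcal W$ are bounded in absolute value by $1$. Members of $\mathcal U$ and the variables $Z^{\mathbf g}$ and $X^{i,\mathbf g}$ are bounded in absolute value by $\Lambda$.

Call a round *accurate* if all its estimates of $J$, $v$ and $K$ are within $\eta$ of the truth, and the same holds for $\mathcal L_{\pi_j,h}(X,u)$ for all $j$, $h$, $X\in\{Z^{\mathbf g},X^{i,\mathbf g}\}$ and $u\in\mathcal U$.

**Lemma C.1.** With probability at least $1-\delta/2$, every round is accurate.

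The second lemma identifies a hypothesis that only the value test can remove.

**Lemma C.2.** There is $\mathbf f^\circ\in\mathcal G^H$ with $v(\mathbf f^\circ)\ge J^*-\epsilon/4-2\eta$ such that no accurate round removes $\mathbf f^\circ$ by the moment, closedness or crowding test.

The third lemma shows that the version space shrinks.

**Lemma C.3.** For every nonempty $\mathcal V$ there is an event, determined by the draws in Step 1 and of probability at least $1/16$, on which an accurate round removes at least a $\zeta_0$ fraction of $\mathcal V$.

The lemmas are proved in §C.1–§C.3.

**Proof of Theorem 5.1.** Call a round lucky if the event of Lemma C.3 occurs or $\mathcal V$ is already empty. Given the past, each round is lucky with probability at least $1/16$. By the Chernoff bound, more than $T/32$ rounds are lucky except with probability $e^{-T/128}\le\delta/2$.

Suppose this happens and all rounds are accurate. The final version space then has size at most
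$$\exp\big(HL(\zeta_0)-\zeta_0T/32\big)<1,$$
so it is empty. By Lemma C.2, the value test removed $\mathbf f^\circ$ in some round. Therefore
$$J(\hat\pi)\ge\hat J(\hat\pi)-\eta\ge\hat v(\mathbf f^\circ)-\frac\epsilon2-\eta\ge J^*-\frac{3\epsilon}4-4\eta\ge J^*-\epsilon.$$

SIFT uses at most $Tm(H+2)n$ episodes. With $M=L(\zeta_0)+\log(2/\delta)$, we have $T=O(HM/\zeta_0)$ and $n=O(M/\zeta_0^3)$. Since $mH^2\le1/\zeta_0$, the total is $O(M^2/\zeta_0^5)$. The orders of $\xi$ and $\zeta_0$ follow by substitution in (4.1). ∎

### C.1 Proof of Lemma C.1

Condition on the past and on the draws in Step 1. For each policy run in Step 3, consider the means of
$$Y,\qquad Z^{\mathbf g},\qquad wZ^{\mathbf g},\qquad wX^{i,\mathbf g},\qquad \Lambda wg\qquad(w\in\mathcal W,\ g\in\mathcal G),$$
with $w$ and $g$ evaluated at $(s_h,a_h)$. For Step 4, condition also on the data of Step 3, which fixes the regions, and consider the probabilities that appear in $K_{h,I}$.

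There are at most $\exp(O(m+HL(\zeta_0)))$ such means, and each is the mean of a variable in $[-\Lambda,\Lambda]$. By Hoeffding's inequality, each estimate errs by more than $\eta/2$ with probability at most $2e^{-n\zeta_0^2/2}$. For $C$ large enough, a union bound over all rounds shows that no such error occurs, except with probability $\delta/2$.

The moments are linear in $u$. The error in $\mathbb E[wu]$ is therefore at most $\eta/2$ for every $u\in\mathcal U$, and the error in $\mathcal L$ is at most $\eta$. ∎

### C.2 Proof of Lemma C.2

The MDP is $2\zeta_0$-realizable by $\mathcal G$. We construct $\mathbf f^\circ$ and $\pi^\circ=\pi^{\mathbf f^\circ}$ backward in $h$. The function $Q_h^\circ:=Q_h^{\pi^\circ}$ depends only on the decision rules after step $h$. Once those are fixed, choose $f_h^\circ\in\mathcal G$ with $\operatorname{rng}(f_h^\circ-Q_h^\circ)\le2\zeta_0$ on $\mathcal S_h$. In particular,
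$$\operatorname{rng}Q_h^\circ\ge\gamma/2\qquad\text{on }\operatorname{supp}(f_h^\circ)\cap\mathcal S_h.\tag{C.1}$$

*Claimed value.* The rule $\pi^{f_h^\circ}$ is within $\tau$ of maximizing $f_h^\circ$ at every state, so it is within $\tau+2\zeta_0$ of maximizing $Q_h^\circ$. Lemma G.1 gives
$$J(\pi^\circ)\ge J^*-H(\tau+2\zeta_0)\ge J^*-\epsilon/4-\eta.$$
Put $\beta_t(s)=\bar Q_t^\circ(s,\pi^\circ)$ and $X^\circ=Y+\sum_t\beta_t(s_t)$. Applying Lemma G.1 to $\pi^\circ$ and $\mu$ gives
$$\mathbb E^\mu X^\circ=J(\pi^\circ),\qquad \bar Q_h^\circ=\bar Q_h^\mu+\sum_{t>h}\mathsf D_{h,t}\beta_t.\tag{C.2}$$
Since $|Z^{\mathbf f^\circ}-X^\circ|\le2H\zeta_0\le\eta$, the bound on $v(\mathbf f^\circ)$ follows.

*Moment test.* By (C.2) and Lemma 4.1, $\mathcal L_{\pi,h}(X^\circ,\bar Q_h^\circ)=0$ for every $\pi$. Hence
$$\mathcal L_{\pi,h}(Z^{\mathbf f^\circ},f_h^\circ)\le2(H+1)\zeta_0\le\eta,$$
and the empirical loss is at most $2\eta$.

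*Closedness test.* Write $X^{i,\mathbf f^\circ}=Y+\sum_tb_t(s_t)$. Each $b_t$ takes values in $[0,1/\alpha]$ and vanishes outside $\operatorname{supp}(f_t^\circ)$. By (C.1), Lemma 4.2 applies to $\alpha\gamma b_t/2$. Thus
$$\bar Q_h^\mu+\sum_{t>h}\mathsf D_{h,t}b_t$$
is a linear combination of centered action-value functions, and the absolute values of its coefficients sum to at most $1+4H/(\alpha\gamma)\le\Lambda$.

Replace each of these functions by its approximation in $\mathcal G$. This gives $u\in\mathcal U$ with uniform error at most $2\Lambda\zeta_0=\eta$ on $\mathcal S_h$. By Lemma 4.1, $\mathcal L_{\pi_j,h}(X^{i,\mathbf f^\circ},u)\le\eta$ for all $j$. The empirical minimum in Step 3 is therefore at most $2\eta$.

*Crowding test.* For fixed $h$ and $I$, the sets $R_h^{i,I}\cap\operatorname{supp}(f_h^\circ)\cap\mathcal S_h$ with $i\in I$ are disjoint. By (C.1) and Lemma 4.4,
$$K_{h,I}(\mathbf f^\circ)\le\xi+\frac{12H\xi}{\gamma}\le\kappa.$$
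Hence $\hat K_{h,I}(\mathbf f^\circ)\le\kappa+\eta\le2\kappa$. ∎

### C.3 Proof of Lemma C.3

We need an identity that locates the error in a false claim. It is proved in Appendix F.

**Lemma C.4.** For every hypothesis $\mathbf f$,
$$J(\pi^{\mathbf f})-v(\mathbf f)=A\sum_{h=1}^H\mathbb E^{\pi^{\mathbf f}|h}\Big[w^{f_h}(s_h,a_h)\big(Z^{\mathbf f}-f_h(s_h,a_h)\big)\Big].$$

**The event.** Say that $\mathbf f$ *refutes* $\mathbf g$ if
$$v(\mathbf g)\le J(\pi^{\mathbf f})+\epsilon/4\qquad\text{or}\qquad\max_h\mathcal L_{\pi^{\mathbf f},h}(Z^{\mathbf g},g_h)>3\eta.$$
This relation does not depend on the data. An accurate round removes every hypothesis refuted by one of its draws. Let $F$ be the fraction of $\mathcal V$ refuted in this way.

If $\mathbb EF\ge1/8$, then $F\ge1/16\ge\zeta_0$ with probability at least $1/16$, and we are done. Assume from now on that $\mathbb EF<1/8$.

Call an index $i$ *good* if both of the following hold:

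- no $\mathbf f^j$ with $j\ne i$ refutes $\mathbf f^i$;
- $\omega_t\ge\alpha$ on $\operatorname{act}(f_t^i)$ for every $t$.

The first condition fails with probability at most $\mathbb EF<1/8$, because $\mathbf f^i$ is uniform on $\mathcal V$ and independent of the other draws. The second fails with probability at most $4H\alpha D=1/8$, by Lemma 4.3 applied at each step. By Markov's inequality, with probability at least $1/2$ there are at least $m/2=2H\ell$ good indices. We take this as the event.

Suppose the event occurs and the round is accurate. If the closedness test removes at least a $\zeta_0$ fraction of $\mathcal V$, we are done. Assume that it removes less. We show that the crowding test then removes at least a $\kappa$ fraction.

**The averaged fits are accurate.** Let $i$ be good. By the second condition, the average of $X^{i,\mathbf g}$ over $\mathbf g\in\mathcal V$ equals $Z^{\mathbf f^i}$. The loss $\mathcal L_{\pi_j,h}(X^{i,\mathbf g},u_h^{i,\mathbf g})$ is at most $3\eta$ if $\mathbf g$ passes the closedness test, and it is always at most $2\Lambda$. By convexity,
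$$\mathcal L_{\pi_j,h}\big(Z^{\mathbf f^i},\,f_h^i+e_h^i\big)\le3\eta+2\Lambda\zeta_0=4\eta\qquad\text{for all }j,h.\tag{C.3}$$

**Other policies rarely reach $R_h^i$.** Let $i$ be good and $j\ne i$. Then $\mathcal L_{\pi_j,h}(Z^{\mathbf f^i},f_h^i)\le3\eta$. Together with (C.3), this gives
$$\big|\mathbb E^{\pi_j|h}[(g\,e_h^i)(s_h,a_h)]\big|\le7\eta\qquad\text{for all }g\in\mathcal G.$$
The function $e_h^i$ is itself a combination of members of $\mathcal G$ whose coefficients have absolute sum at most $2\Lambda$. Hence
$$\mathbb E^{\pi_j|h}\big[e_h^i(s_h,a_h)^2\big]\le14\Lambda\eta.$$
At each state of $R_h^i$, an action of probability $1/A$ has $|e_h^i|\ge\tau/4$. It follows that
$$\mathbb P_h^{\pi_j}(R_h^i)\le\frac{224A\Lambda\eta}{\tau^2}\le\frac{\tau}{16\Lambda\ell}.\tag{C.4}$$

**Each policy reaches its own region.** Fix $i_0$ maximizing $J(\pi_i)$ over $i\in[m]$, and let $i\ne i_0$ be good. Since $\mathbf f^{i_0}$ does not refute $\mathbf f^i$,
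$$v(\mathbf f^i)-J(\pi_i)\ge v(\mathbf f^i)-J(\pi_{i_0})>\epsilon/4=H\tau.$$
By Lemma C.4 there is a step $h=h(i)$ at which
$$A\,\Big|\mathbb E^{\pi_i|h}\big[w^{f_h^i}\,(Z^{\mathbf f^i}-f_h^i)\big]\Big|>\tau.$$
Using (C.3) with $j=i$ and the test function $w^{f_h^i}$, we obtain
$$\Big|\mathbb E^{\pi_i}\big[e_h^i(s_h,\pi^{f_h^i})\big]\Big|=A\,\Big|\mathbb E^{\pi_i|h}\big[w^{f_h^i}e_h^i\big]\Big|\ge\tau-4A\eta\ge\tau/2.$$
The equality holds because $e_h^i$ is centered.

The integrand on the left vanishes outside $\operatorname{act}(f_h^i)$. Its absolute value is below $\tau/4$ outside $R_h^i$ and at most $2\Lambda$ everywhere. Therefore
$$\mathbb P_h^{\pi_i}(R_h^i)\ge\frac{\tau}{8\Lambda}\qquad\text{for }h=h(i).\tag{C.5}$$

**Many hypotheses are crowded.** There are at least $2H\ell-1\ge H\ell$ good indices other than $i_0$. So some set $I$ of $\ell$ such indices shares one step $h=h(i)$.

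For $i\in I$, apply (C.5) to $R_h^i$ and apply (C.4) to each $R_h^j$ with $j\in I\setminus\{i\}$. This gives
$$\mathbb P_h^{\pi_i}(R_h^{i,I})\ge\frac{\tau}{16\Lambda}.$$
Moreover $\omega_h\ge\alpha$ on $R_h^{i,I}$, because this set lies in $\operatorname{act}(f_h^i)$. Consequently
$$\frac1{|\mathcal V|}\sum_{\mathbf g\in\mathcal V}K_{h,I}(\mathbf g)=\frac1\ell\sum_{i\in I}\mathbb E^{\pi_i}\big[\omega_h(s_h)\,\mathbf 1\{s_h\in R_h^{i,I}\}\big]\ge\frac{\alpha\tau}{16\Lambda}=4\kappa.$$
Since $K_{h,I}\le1$, at least a $\kappa$ fraction of $\mathcal V$ has $K_{h,I}(\mathbf g)>3\kappa$. These hypotheses have $\hat K_{h,I}(\mathbf g)>2\kappa$ and are removed. As $\kappa\ge\zeta_0$, the lemma follows. ∎

## Appendix D: Proofs of Theorems 5.2 and 5.3

### D.1 Proof of Theorem 5.2

*Construction.* Take a complete binary tree with $2^H$ leaves, and assign a needle $(x_v,f_v)$ to each of its $2^H-1$ internal nodes. The states $x_v$ are distinct because $\gamma<\tau$. The nodes at depth $h-1$ form $\mathcal S_h$.

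At $x_v$, action $a$ moves to the left child with probability
$$p_v(a)=\frac{f_v(x_v,a)-\min_{a'}f_v(x_v,a')}{\operatorname{rng}f_v(x_v)},$$
and to the right child otherwise. Some action has $p_v=0$ and some action has $p_v=1$, so every leaf can be reached with certainty.

Put $\lambda=3\epsilon\le\min\{\tau,1/4\}$. In the MDP $M_z$, the only reward is a final Bernoulli variable. Its mean is $1/2+\lambda$ if the last step leads to leaf $z$, and $1/2$ otherwise. In $M_0$ the mean is always $1/2$.

*Realizability.* Fix a policy $\pi$ and a step $h$ in $M_z$, and let $v$ be the ancestor of $z$ at that step. At every other state of $\mathcal S_h$ we have $Q_h^\pi=1/2$. At $x_v$, the function $Q_h^\pi$ equals $1/2+\lambda\rho\,p_v$ or $1/2+\lambda\rho\,(1-p_v)$ for some $\rho\in[0,1]$.

Take $c=\pm\lambda\rho/\operatorname{rng}f_v(x_v)$ with the corresponding sign. Then $|c|\le1$, so $cf_v\in\mathcal F$. The range of $cf_v-Q_h^\pi$ is zero at $x_v$ and at most $\gamma$ elsewhere on $\mathcal S_h$.

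*Sample size.* Suppose the learner uses at most $n$ episodes or calls. We may reveal the leaf reached with each final reward. Let $n_z$ count the rewards observed at leaf $z$.

Let $G_z$ be the event that the output policy reaches $z$ with probability above $1/2$. These events are disjoint, and success in $M_z$ implies $G_z$.

By the chain rule, the divergence between the laws of the interaction in $M_0$ and $M_z$ is
$$\mathbb E_0[n_z]\,\operatorname{kl}(1/2,\,1/2+\lambda)\le4\lambda^2\,\mathbb E_0[n_z].$$
Pinsker's inequality gives $\mathbb P_z(G_z)\le\mathbb P_0(G_z)+\sqrt{2\lambda^2\mathbb E_0[n_z]}$. Averaging over $z$ and using concavity,
$$\frac34\le2^{-H}+\sqrt{2\lambda^2n\,2^{-H}}.$$
Hence $n\ge2^H/(32\lambda^2)=2^H/(288\epsilon^2)$. ∎

### D.2 Proof of Theorem 5.3

*(1) implies (2).* Apply Theorem 5.1 with $\delta=1/4$, $\gamma=(\tau/2d)^c$ and $D=(2d/\tau)^c$. By regularity, each of $1/\xi$, $L(\xi)$, $1/\zeta_0$ and $L(\zeta_0)$ in turn is at most polynomial in $dH/\epsilon$.

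*(2) implies (3).* An episode can be simulated with $H$ calls.

*(3) implies (1).* Let $c$ be the constant in Definition 3.3. Given $\tau$, put $\epsilon=\tau/12$ and $B(H)=(2dH/\epsilon)^c$. Let $H_0$ be the least $H$ with $2^{H-1}>B(H)$. Then $H_0=O(\log(2d/\tau))$, with a constant depending on $c$. So both $2^{H_0}$ and $B(H_0)$ are at most $(2d/\tau)^{c'}$ for a constant $c'$.

If $\operatorname{ndl}(\mathcal F_d;\tau,1/B(H_0))\ge2^{H_0}-1$, Theorem 5.2 would require at least $2^{H_0-1}>B(H_0)$ calls, a contradiction. The needle dimension is nondecreasing in $\gamma$, so (1) holds with $c'$. ∎

## Appendix E: Proofs of the Applications in §6

### E.1 Proof of Proposition 6.1

Suppose there are $d+1$ needles, with vectors $\theta_i$. Choose actions $a_i,a_i'$ such that $\psi_i=\phi(x_i,a_i)-\phi(x_i,a_i')$ satisfies $\langle\psi_i,\theta_i\rangle\ge\tau$. For $j\ne i$ we have $|\langle\psi_j,\theta_i\rangle|\le\chi\gamma<\tau/d$.

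The matrix $(\langle\psi_j,\theta_i\rangle)$ is then strictly diagonally dominant and has rank $d+1$. This is impossible for vectors in $\mathbb R^d$. ∎

### E.2 Proof of Proposition 6.2

(a) Suppose there are $k+1$ needles. Choose $a_i$ with $|f_i(x_i,a_i)|\ge\tau/2$. The functions $f_i$ and $0$ differ by more than $\tau/3$ at $(x_i,a_i)$. Their squared differences on the earlier pairs sum to at most $k\gamma^2=(\tau/3)^2$. This is an eluder sequence of length $k+1$, a contradiction.

(b) Each function has the same range at every state.

(c) The range is $2$-Lipschitz, so the needles are $\tau/4$-separated. ∎

### E.3 Proof of Proposition 6.3

Both families are regular, since they are Lipschitz in $d+2$ bounded parameters. The leaky rectifier satisfies $|z|/\chi\le|\sigma(z)|\le|z|$, so Proposition 6.1 applies in dimension $d+1$.

For the rectifier and each vertex $x$, take $c=1$, $\theta=x$ and $\theta_0=2-d$. The range is $1/d$ at $x$ and zero at every other vertex. Thus $\operatorname{ndl}(\mathcal F;1/d,0)=2^d$, and Theorem 5.2 applies with $H=d$, $\gamma=0$ and $\epsilon=1/(12d)$. ∎

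## Appendix F: Proof of the Technical Lemma

**Proof of Lemma C.4.** Write $\pi=\pi^{\mathbf f}$, $b_t=b^{f_t}(s_t)$ and $w_h=w^{f_h}(s_h,a_h)$. Define
$$\Gamma_h=\mathbb E^{\pi|h}\Big[Y+\sum_{t\ge h}b_t\Big],$$
so that $\Gamma_1=v(\mathbf f)$ and $\Gamma_{H+1}=J(\pi)$.

The likelihood ratio of $\pi|(h+1)$ to $\pi|h$ is $1+Aw_h$. Also $\mathbb E^{\pi|h}[w_hb_t]=0$ for $t\le h$. Hence
$$\Gamma_{h+1}-\Gamma_h=A\,\mathbb E^{\pi|h}[w_hZ^{\mathbf f}]-\mathbb E^{\pi|h}[b_h].$$
Since $f_h$ is centered, $\mathbb E^{\pi|h}[b_h]=A\,\mathbb E^{\pi|h}[w_hf_h(s_h,a_h)]$. Summing over $h$ proves the identity. ∎

## Appendix G: Auxiliary Lemmas

**Lemma G.1 (Performance difference; Kakade and Langford, 2002).** For all policies $\pi,\pi'$ and all $s\in\mathcal S_h$,
$$V_h^\pi(s)-V_h^{\pi'}(s)=\sum_{t\ge h}\mathbb E^{\pi'}\big[Q_t^\pi(s_t,\pi)-Q_t^\pi(s_t,\pi')\mid s_h=s\big].$$

**Lemma G.2 (Massart, 2000).** For a finite set $N\subseteq[-1,1]^\ell$ and independent uniform signs $\sigma_i$,
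$$\mathbb E\max_{x\in N}\sum_i\sigma_ix_i\le\sqrt{2\ell\log|N|}.$$
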